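# Finite Termination of Newton's Method in Riemannian Manifolds by a Choice of the Metric

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a nondegenerate singularity of a smooth or real-analytic vector field $X$, and ask how fast the Riemannian Newton method can be made by choosing the metric. We prove that there is always a flat local metric, as regular as $X$, for which the method reaches the singularity exactly, from every nearby point, in at most three steps. For some fields no metric achieves two. When the linear part has simple eigenvalues two steps suffice. In that case we compute the largest order of convergence over all metrics and decide when one step is possible. The criterion involves a finite jet of $X$ and no small-divisor condition. For a hyperbolic sink of a complete smooth field, these terminating metrics can be taken smooth and complete on the whole basin of attraction.

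**Key-words:** vector field, Newton's method, finite termination, order of convergence, resonance

## 1 Introduction

Let $p^*$ be a singularity of a vector field $X$ on a manifold $M$, with invertible linear part $A$. The problem of finding $p^*$ involves no metric, but Newton's method for this problem does. This paper studies how much can be gained from that freedom.

For a given metric the local theory is well developed. Smith [14] proved quadratic convergence for critical points of functions and gave examples of cubic convergence. The theorems of Kantorovich and Smale were extended to manifolds by Ferreira and Svaiter [7] and by Dedieu, Priouret and Malajovich [5]. Alvarez, Bolte and Munier [1] unified them through a radial majorant function; see [6, 11] for later developments. The introduction of [1] stresses that the metric is a strategic choice, on which the iterates may depend strongly. This suggests a question which, to our knowledge, has not been studied: *what does Newton's method do in the best metric?*

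For critical points of a function the answer is immediate. As Manton observes [13, §4.1], one step suffices in Morse coordinates. For a vector field, a change of coordinates acts on the unknowns and the equations at the same time, and a flat metric giving termination in one step exists exactly when $X$ is linearizable. The theorems of Poincaré, Siegel, Sternberg and Bruno [2, 4, 15] therefore provide such metrics under nonresonance conditions of all orders, together with small-divisor conditions in the analytic case. They give nothing for a field as simple as the pendulum.

Our first result (Theorem 3.1) needs no hypothesis on the invertible map $A$: three steps always suffice, and three is optimal. The second (Theorem 3.2) assumes simple eigenvalues and determines the best order of convergence. Curvature turns out to absorb all small divisors and all resonant terms, with three exceptions:

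- quadratic resonant terms;
- the absence of an invariant curve along an eigendirection;
- in the plane, the first Lyapunov coefficient of a weak focus or weak saddle.

If none of these occurs, one step suffices.

Two ideas are borrowed. The proof of Theorem 3.1 starts from coordinates formed by successive derivatives of observables, as in the observability canonical form of control theory [8]. In Theorem 3.2, small divisors are avoided by solving an underdetermined linear differential equation algebraically, in the spirit of Gromov [10, §2.3.8].

The paper is organized as follows. In §2 we fix notation and prove two basic lemmas. The results are stated in §3 and proved in §4 and §5. Special cases, including the global statement, are treated in §6.

## 2 Notation and basic facts

**Germs.** The word *regular* means either $C^\infty$ throughout or real-analytic throughout. Except in §6.3 we work with germs at $p^*$, which a chart identifies with the origin of $V=\mathbb R^n$. We write $f=O_k$ if $f(x)=O(|x|^k)$, and $f=O_\infty$ if this holds for all $k$. We set
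$$Xf=Df\cdot X,\qquad \dot f(x)=Df(x)\,x .$$
The field $X=Ax+O_2$ is regular and $A$ is invertible. If $X'$ is its covariant derivative for a metric $g$, the Newton map is
$$N_g(p)=\exp_p[-X'(p)^{-1}X(p)].$$

**Normal metrics.** We view a metric as a field of symmetric maps $g(x):V\to V^*$, put $g_0=g(0)$, and call $g$ *normal* if
$$g(x)x=g_0x. \tag{1}$$
By the Gauss lemma every metric is normal in its normal coordinates, and the passage to these can be taken tangent to the identity. Conversely, differentiating (1) shows that $\dot g\,x=0$, that $g=g_0+O_2$, and that the Christoffel symbols satisfy $\Gamma(x,\cdot)=\frac12g^{-1}\dot g$. Hence the rays $t\mapsto tx$ are geodesics. Parallel transport $P(x)$ from $0$ to $x$ along a ray is regular and is determined by
$$\dot P+\tfrac12g^{-1}\dot g\,P=0,\qquad P(0)=\mathrm{Id}. \tag{2}$$
Since $P$ is an isometry and the velocity of a ray is parallel,
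$$P(x)x=x,\qquad g_0(x,P(x)v)=g_0(x,v). \tag{3}$$
We define
$$X_g(x)=P(x)Ax,\qquad \mathcal E_g(X)=X'(x)x-X=\dot X-X+\tfrac12g^{-1}\dot g\,X .$$

**Lemma 2.1** *Let $g$ be normal. Then $N_g=\Theta\,\mathcal E_g(X)$ for a regular matrix $\Theta$ with $\Theta(0)=A^{-1}$. Moreover $N_g=O_k$ iff $X-X_g=O_k$, and $N_g\equiv0$ iff $X=X_g$.*

*Proof.* We have $N_g(x)=\exp_x[-x+X'(x)^{-1}\mathcal E_g(X)]$ and $\exp_x[-x]=0$, which gives the first claim. Writing $X=PF$, we get $F=Ax+O_2$ and, by (2), $\mathcal E_g(X)=P(\dot F-F)$. Finally $\dot F-F$ is $O_k$, or zero, exactly when $F-Ax$ is. ∎

**Resonances.** Suppose that $A$ has a complex eigenbasis $e_1,\dots,e_n$, with eigenvalues $\lambda_i$ and coordinates $x_i$. We take $e_i$ real when $\lambda_i$ is real, and the other $e_i$ in conjugate pairs. If $\xi$ is homogeneous of degree $k\ge2$, the new coordinates $x+\xi(x)$ turn $X$ into $X+L_A\xi+O_{k+1}$, where
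$$L_A\xi=D\xi\cdot Ax-A\xi,\qquad L_A(x^me_j)=(\langle m,\lambda\rangle-\lambda_j)\,x^me_j .$$
The monomial $x^me_j$ is *resonant* if $\langle m,\lambda\rangle=\lambda_j$. The resonant quadratic terms of $X$ are thus unchanged by changes of coordinates tangent to the identity.

**A singular differential equation.** The next lemma is a variant of a classical result of Briot and Bouquet [3].

**Lemma 2.2** *Let $f(x,w)$ be a regular or holomorphic germ at $(0,0)$, with values in the space of $w$. Assume $f(x,0)=O_k$ for an integer $k>\|D_wf(0,0)\|$. Then $\dot w=f(x,w)$ has a unique solution $w=O_k$ of the same class. If $f(x,0)=O_\infty$, then $w=O_\infty$.*

*Proof.* Fix $L$ with $\|D_wf(0,0)\|<L<k$. The equation amounts to
$$w(x)=\int_0^1f(sx,w(sx))\,\frac{ds}s .$$
For $x$ in a small real or complex ball, the right side is an $L/k$-contraction of a ball for the norm $\sup|w(x)|/|x|^k$. This gives uniqueness, and existence in the analytic cases.

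In the smooth case let $w_\nu$ be the Picard iterates starting from $0$. We claim that $|D^jw_\nu|\le C_j|x|^{(k-j)_+}$ uniformly in $\nu$. By induction on $j$,
$$D^j[f(x,w_\nu)]=D_wf\cdot D^jw_\nu+R,\qquad |R|\le C|x|^{(k-j)_+}.$$
Integration multiplies such a bound by $1/\max(j,k)<1/L$, so the claim holds with $C_j$ large. The limit is therefore smooth. The last assertion follows by increasing $k$ and using uniqueness. ∎

In particular, *a regular field $G(x)=\lambda x+O_2$ with $\lambda\in\mathbb R\setminus\{0\}$ is linearizable*: solve $\lambda\dot\psi=G(\psi)$ with $\psi=x+w$ and $k=2$.

## 3 Riemannian Newton's method and the choice of the metric

We say that the method *terminates in $s$ steps* for $g$ if the iterate $N_g^s$ is identically $p^*$ near $p^*$. Its *order* is $\operatorname{ord}(g)=\sup\{k\mid N_g=O_k\}\ge2$.

**Theorem 3.1** *Let $p^*$ be a singularity of a regular vector field $X$, with invertible linear part $A$.*

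*(i) There is a flat regular metric near $p^*$ for which Newton's method terminates in three steps.*

*(ii) If $A$ is cyclic, in particular if its eigenvalues are simple, there is a flat regular metric near $p^*$ for which it terminates in two steps.*

*(iii) There is a polynomial field of degree two on $\mathbb R^{231}$, with a nondegenerate singularity at $0$, for which no smooth metric gives termination in two steps.*

For the second result we assume that
$$A\text{ has }n\text{ distinct nonzero complex eigenvalues.} \tag{4}$$
If $n=2$ and $\operatorname{tr}A=0$, no quadratic monomial is resonant, so there are coordinates in which $X=Ax+O_3$. Let $\sigma$ be the sum of the coefficients of the two resonant cubic monomials $x_1^2x_2e_1$ and $x_1x_2^2e_2$. A change between two such charts that is tangent to the identity has no quadratic part, and hence preserves $\sigma$. Up to a factor, $\sigma$ is the first Lyapunov coefficient, or the first saddle quantity.

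**Definition 3.1** *Under (4), set $\kappa=\min(\kappa_0,\kappa_1,\dots,\kappa_n)$, where:*

*(a) $\kappa_0=2$ if the quadratic part of $X$ contains a resonant monomial; $\kappa_0=3$ if $n=2$, $\operatorname{tr}A=0$ and $\sigma\ne0$; and $\kappa_0=\infty$ otherwise.*

*(b) For $i\geq 1$, $\kappa_i$ is the supremum of the $k$ for which some formal curve $c(t)=te_i+O_2$, real if $\lambda_i$ is real, satisfies*
$$\lambda_i\,t\,c'(t)-X(c(t))=O_k. \tag{5}$$

**Theorem 3.2** *Let $X$ be regular and assume (4).*

*(i) If $\kappa<\infty$, then $\operatorname{ord}(g)\le\kappa$ for every smooth metric, with equality for some regular metric near $p^*$.*

*(ii) If $\kappa=\infty$, there is a regular metric near $p^*$ for which Newton's method terminates in one step.*

*Consequently the least possible number of steps is one if $\kappa=\infty$, and two otherwise.*

**Remark 3.1** The coefficient of $t^j$ in (5) is $(j\lambda_i-A)c_j$ plus terms involving only earlier coefficients of $c$. So if $\kappa_i>\max_l|\lambda_l/\lambda_i|$, then (5) has an exact formal solution. Thus $\kappa$ depends on a finite jet of $X$, whose order is determined by $A$.

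**Remark 3.2** By Lemma 2.1, a metric giving termination in one step cannot be flat unless $X$ is linearizable.

**Remark 3.3** The metrics depend on $X$ and $p^*$. The theorems describe what a choice of metric can achieve, and are not a procedure for locating $p^*$. We do not decide when one step is possible if $A$ has multiple eigenvalues.

## 4 Proof of Theorem 3.1

### 4.1 Preliminary results

**Lemma 4.1** *Let $V=W_0\supset W_1\supset\dots\supset W_s=\{0\}$ be linear subspaces. Let $X=A(x+f(x))$ with $f=O_2$ and $f(W_j)\subset W_{j+1}$ for $j<s$. Then the Euclidean Newton method terminates in $s$ steps.*

*Proof.* We have $N(x)=(\mathrm{Id}+Df(x))^{-1}(Df(x)x-f(x))$. If $x\in W_j$, then $Df(x)W_j\subset W_{j+1}$. So $W_{j+1}$ contains $Df(x)x-f(x)$ and is invariant under $\mathrm{Id}+Df(x)$. Hence $N(x)\in W_{j+1}$. ∎

**Lemma 4.2** *There are linear maps $y:V\to\mathbb R^m$ and $u:V\to\mathbb R^{n-2m}$ and a real number $\lambda\neq0$ with the following properties. The map $(y,yA,u)$ is an isomorphism. On $T=\ker yA\cap\ker yA^2$, the map $u$ is injective and $uA=\lambda u$.*

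*Proof.* Choose $y$ with $(y,yA)$ surjective and $m\ge0$ maximal. Put $K=\ker y\cap\ker yA$, so that $T=A^{-1}K$. If $K=0$ there is nothing to prove. If $\dim K=1$, any linear form $u$ that is nonzero on both $K$ and $T$ will do.

Let $\dim K\ge2$. By maximality, for every linear form $\ell$ the restrictions of $\ell$ and $\ell A$ to $K$ are linearly dependent. So $\ell(x)\ell(Ax')=\ell(x')\ell(Ax)$ for all $x,x'\in K$. Take $x,x'$ independent and read this as an identity of polynomials in $\ell$. Unique factorization gives $Ax\in\mathbb Rx$. Thus $A$ is a scalar $\lambda$ on $K$, we have $T=K$, and any $u$ injective on $K$ will do. ∎

### 4.2 Proof of (i)

We construct a chart $(y,v,u)$ in which
$$Xy=v,\qquad Xu=\lambda u\ \text{ on }W_1=\{v=0\},\qquad Xv=By\ \text{ on }W_2=\{v=0,\ u=0\}, \tag{6}$$
with $B$ constant. This suffices. Indeed, write $X=A(x+f)$ in that chart; the linear field $Ax$ also satisfies (6). The first relation gives $v(f)=y(Af)=0$, so $f(V)\subset W_1$. On $W_1$ the second gives $\lambda u(f)=u(Af)=0$, so $f(W_1)\subset W_2$. On $W_2$ the field $X$ is linear, so $f=0$ there. Lemma 4.1 then applies.

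Take $y,u$ from Lemma 4.2 and put $v=Xy$ and $F=Xv$. Then $(y,v,u)$ is a chart in which the first relation holds.

The set $\Gamma=\{v=0,\ F=0\}$ is a submanifold tangent to $T$. On it $u$ is a chart, and $Xu=G(u)$ with $G(u)=\lambda u+O_2$. Linearizing $G$ gives a map $a(u)=u+O_2$ such that $(X-\lambda)a(u)$ vanishes on $\Gamma$. On $W_1$ we may therefore write $(X-\lambda)a(u)=b(y,u)F$ with $b$ a regular matrix. Replace $u$ by $a(u)-b(y,u)v$. The second relation now holds.

On $W_2$ we have $X=(0,F,0)$. Since $A$ is invertible, $F=By+O_2$ is a chart of $W_2$. By Taylor's formula,
$$By-F=2q(y)[F,F]\quad\text{on }W_2$$
for a regular family $q(y)$ of symmetric bilinear maps. Set $\tilde y=y+q(y)[v,v]$ and
$$\tilde v=X\tilde y=v+2q(y)[v,F]+(Dq(y)v)[v,v].$$
The chart $(\tilde y,\tilde v,u)$ defines the same $W_1$ and $W_2$. On $W_2$ we have $X\tilde v=F+2q(y)[F,F]=B\tilde y$. This proves (6). ∎

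### 4.3 Proof of (ii)

If $n=1$, then $X$ is linearizable. Let $n\ge2$. Since $A$ is cyclic, there is a linear form $y$ such that the functions $y_j=X^jy$, $0\le j<n$, form a chart. Let $W$ be the $y_0$-axis. On $W$ we have $F:=X^ny=ay_0+O_2$ with $a\ne0$, so we can write $ay_0-F=n\,q(y_0)F^2$. Put
$$h=q(y_0)\,y_1\,y_{n-1}.$$
Along the trajectory issued from a point of $W$, we have $y_j(s)=Fs^{n-j}/(n-j)!+O(s^{n-j+1})$ for $1\le j<n$. Hence $h(s)=qF^2s^n/(n-1)!+O(s^{n+1})$. On $W$, therefore, $X^jh=0$ for $j<n$ and $X^nh=nqF^2$.

The functions $\tilde y_j=X^j(y+h)$, $0\le j<n$, form a chart in which $W$ is the $\tilde y_0$-axis, and $X\tilde y_{n-1}=a\tilde y_0$ on $W$. Write $X=A(x+f)$ in this chart. For $j\le n-2$ we get $\tilde y_{j+1}(f)=\tilde y_j(Af)=0$, so $f(V)\subset W$. Also $f=0$ on $W$, and Lemma 4.1 applies. ∎

### 4.4 Proof of (iii)

The quadratic and quartic forms in $z\in\mathbb R^{20}$ make up spaces of dimensions $210$ and $8855$. Since $42\cdot210=8820<8855$, some quartic form $\Phi$ is not a sum of $21$ products of two quadratic forms. Write $\Phi(z)=q(s(z))$, where $s(z)=(z_iz_j)_{i\le j}$ and $q$ is a quadratic form on $\mathbb R^{210}$. On $\mathbb R^{20}\times\mathbb R^{210}\times\mathbb R$ let
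$$X(z,u,y)=\big(z,\ 2u+s(z),\ 4y+q(u)\big).$$
Take any smooth metric, and normal coordinates tangent to the given ones. By Lemma 2.1, $N_g=\nu+O_3$, where $A\nu$ is the quadratic part of $X$ in the new coordinates. The monomials of type $zz$ in the $u$-component, and those of type $uu$ in the $y$-component, are resonant and keep their coefficients. Hence
$$\nu(z,0,0)=\big(a_1(z),\dots,a_{20}(z),\ \tfrac12s(z),\ a_0(z)\big),\qquad \nu_y=\tfrac14q(u)+y\,\ell_0+\sum_{i=1}^{20}z_i\ell_i,$$
with quadratic forms $a_i$ and linear forms $\ell_i$. So the $y$-component of $\nu(\nu(z,0,0))$ is $\Phi/16$ plus a sum of $21$ products of two quadratic forms, and it is not zero. As $N_g^2=\nu\circ\nu+O_5$, the result follows. ∎

## 5 Proof of Theorem 3.2

The proof has four parts: an algebraic lemma, the upper bound, a formal construction, and the passage to an exact solution. If $n=1$, then $X$ is linearizable and $\kappa=\infty$, so we assume $n\ge2$.

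### 5.1 The terms absorbed by curvature

Let $I_k$ be the span of the monomials of degree $k$ involving at least two of the $x_i$. Equivalently, it is the space of forms of degree $k$ vanishing on all eigenlines. Let $\mathcal H_{k-1}$ be the space of symmetric $H(x):V\to V^*$, polynomial and homogeneous of degree $k-1$, with $H(x)x=0$. For $k\geq3$ and a symmetric map $b:V^*\to V$, define
$$\mathcal T_b:(I_k\otimes V)\oplus\mathcal H_{k-1}\to I_k\otimes V,\qquad \mathcal T_b(\xi,H)=L_A\xi+bHAx .$$
In the next lemma all spaces are complexified, and $b$ may be degenerate.

**Lemma 5.1** *(i) If $n=2$, $\operatorname{tr}A=0$ and $k=3$, the range of $\mathcal T_b$ lies in the hyperplane $\{\sigma=0\}$, and equals it when $b_{12}\ne0$.*

*(ii) In all other cases $\mathcal T_b$ is onto for $b=e\otimes e$, where $e=e_1+\dots+e_n$.*

*Proof.* Put $\alpha_{ij}=x_idx_j-x_jdx_i$. Then
$$\alpha_{ij}(x)=0,\qquad \alpha_{ij}(Ax)=(\lambda_j-\lambda_i)x_ix_j,\qquad \alpha_{ij}(e)=x_i-x_j .$$

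(i) Here $\mathcal H_2$ is spanned by $H=\alpha_{12}\otimes\alpha_{12}$. The resonant part of $bHAx$ is $(\lambda_2-\lambda_1)\,b_{12}\,x_1x_2(x_1e_1-x_2e_2)$, which gives the claim.

(ii) Let $\Lambda$ be a linear form vanishing on the range, and put $\mu(f)=\Lambda(fe)$ for $f\in I_k$. The form $\Lambda$ kills the nonresonant monomials. By (4), for each $m$ at most one $x^me_j$ is resonant. So it suffices to prove $\mu=0$, and we know that
$$\mu(x^m)=0\quad\text{if }\langle m,\lambda\rangle\text{ is not an eigenvalue.} \tag{7}$$

Let $f$ be a monomial of degree $k-3$. Taking $H=f\,\alpha_{ij}\otimes\alpha_{ij}$ gives $\mu(fx_i^2x_j)=\mu(fx_ix_j^2)$. Hence $\mu(x^m)$ depends only on the support $U$ of $m$; call it $\mu_U$. Next let $i,j,l$ be distinct and let $S$ be the support of $f$. Taking $H=f(\alpha_{ij}\otimes\alpha_{il}+\alpha_{il}\otimes\alpha_{ij})$ gives
$$(\lambda_j-\lambda_i)(\mu_{S\cup ij}-\mu_{S\cup ijl})+(\lambda_l-\lambda_i)(\mu_{S\cup il}-\mu_{S\cup ijl})=0. \tag{8}$$
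Note that $\lambda_j+\lambda_l\ne2\lambda_i$ whenever $\lambda_i$ has the largest modulus of the three. Number the eigenvalues so that $|\lambda_1|$ is maximal.

*Case 1: $k\ge4$.* Let $2\le|U|\le k-2$ and $j\notin U$. Choose distinct $i,l\in U$ and take $S=U\setminus\{i\}$. Then (8) gives $\mu_U=\mu_{U\cup j}$. So $\mu_U$ has a single value $c$ for $2\le|U|\le k-1$. Since $|(k-1)\lambda_1+\lambda_2|>|\lambda_1|$, (7) gives $c=0$. If $|U|=k$, choose $i,j,l\in U$ with $\lambda_j+\lambda_l\ne2\lambda_i$ and take $S=U\setminus\{i,j,l\}$. Then (8) gives $\mu_U=0$.

*Case 2: $k=3$.* Now $S=\emptyset$. Using (8), and then (8) with $i$ and $j$ exchanged, we obtain
$$\mu_{ij}=\mu_{il}=0\ \text{ and }\ \lambda_j+\lambda_l\ne2\lambda_i\quad\Longrightarrow\quad\mu_{ijl}=\mu_{jl}=0. \tag{9}$$
We have $|2\lambda_1+\lambda_j|>|\lambda_1|$, and hence $\mu_{1j}=0$, unless $\lambda_j=-\lambda_1$. Suppose that, say, $\lambda_2=-\lambda_1$. Then $n\ge3$, and $|\lambda_2|$ is maximal as well. So $\mu_{13}=\mu_{23}=0$, and (9) with $i=3$ gives $\mu_{12}=0$. In all cases, then, every $\mu_{1j}$ vanishes. By (9) with $i=1$ every $\mu_{jl}$ vanishes, and by (9) again so does every $\mu_{ijl}$. ∎

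### 5.2 The upper bound

Suppose $\operatorname{ord}(g)\ge k$. In normal coordinates $X=X_g+O_k$, by Lemma 2.1. By (3), $X_g(te_i)=\lambda_ite_i$ as formal series. So $c(t)=te_i$ satisfies (5), and $\kappa_i\ge k$.

Write $g=g_0+H+O_3$ with $H\in\mathcal H_2$. Then (2) gives $X_g=Ax-\frac12g_0^{-1}HAx+O_4$. If $k\ge3$, the field $X$ has no quadratic terms in these coordinates. If $k\ge4$, $n=2$ and $\operatorname{tr}A=0$, then $\sigma=0$ by Lemma 5.1(i). Thus $\kappa_0\ge k$, and $\operatorname{ord}(g)\le\kappa$.

### 5.3 The formal solution and the proof of (i)

We fix an inner product $g_0$ with two properties.

- **(G1)** For $b=g_0^{-1}$ and every $k\ge3$, the map $\mathcal T_b$ is onto, except in the case of Lemma 5.1(i), where its range is $\{\sigma=0\}$.
- **(G2)** The $g_0$-symmetric map $A+g_0^{-1}A^Tg_0$ has simple eigenvalues and shares no eigenvector with $A$.

Such a $g_0$ exists. For each $k$, (G1) holds on a nonempty Zariski open set of complex symmetric matrices, by Lemma 5.1. The same is true of both halves of (G2). The first half holds when $g_0(e_i,e_j)=\delta_{ij}$, and the second when all $g_0(e_i,e_j)$ are nonzero. Each of these countably many sets meets the real positive definite matrices in a dense open subset, so Baire's theorem applies. Since $\mathcal T_b$ is now a real operator, real elements of its range have real preimages.

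**Lemma 5.2** *There are a real formal change of coordinates tangent to the identity and a real formal normal metric $g$ with $g(0)=g_0$ such that $X=X_g+O_\kappa$.*

*Proof.* We may assume $\kappa\ge3$, and first arrange that $X=Ax+O_3$. Choose curves $c_i$ satisfying (5) with $k=\kappa$, conjugate for conjugate eigenvalues; for $\kappa=\infty$ see Remark 3.1. The formal map $x\mapsto\sum_ic_i(x_i)$ is real, and by (5) its quadratic part lies in $\ker L_A$. After pulling back by it we still have $X=Ax+O_3$, and in addition
$$X(te_i)=\lambda_ite_i+O_\kappa,\qquad i=1,\dots,n. \tag{10}$$

Start with $g=g_0$. Suppose that $X-X_g=R+O_{k+1}$ with $R$ homogeneous of degree $k$, where $3\le k<\kappa$. By (3) and (10), $R\in I_k\otimes V$. By (G1) we can write
$$-R=L_A\xi+\tfrac12g_0^{-1}HAx,\qquad \xi\in I_k\otimes V,\quad H\in\mathcal H_{k-1}.$$
This holds also in the exceptional case, because $\kappa>3$ then forces $\sigma=0$.

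Pass to the coordinates $x+\xi(x)$, and take $g+H$ as the matrix of the metric in them. This preserves (1) and (10). Modulo $O_{k+1}$, the field $X$ changes by $L_A\xi$, while by (2) the field $X_g$ changes by $-\frac12g_0^{-1}HAx$. Hence now $X-X_g=O_{k+1}$, and we conclude by induction. ∎

If $\kappa<\infty$, truncating these series gives a regular metric of order at least $\kappa$. Together with §5.2 this proves (i).

### 5.4 Proof of (ii)

Let $\kappa=\infty$. We treat both regularity classes together, with the following conventions.

*Smooth case.* Points are real, the *axes* are the real eigenlines of $A$, and *negligible* means $O_\infty$. We realize the series of Lemma 5.2 by Borel's construction. This multiplies each homogeneous term by a cutoff function, so it preserves (1).

*Analytic case.* Points are complex, and the *axes* are all $n$ eigenlines. We truncate the series at a large degree $K$, and *negligible* means $O_{K-C}$. The constant $C$ depends only on $A$ and $g_0$, and increases finitely many times below. All lower bounds required of $K-C$ also depend only on $A$ and $g_0$, so $K$ can be fixed in advance.

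In both cases $g$ is now a regular normal metric and $X-X_g$ is negligible. Let $\mathcal J$ denote the negligible germs that vanish on the axes together with their first derivatives. Near a nonzero point of an axis, $I_2$ generates the ideal of that axis. Near any other nonzero point it generates the unit ideal.

#### 5.4.1 Auxiliary results

The lines, jet orders and polynomials to which we apply the next two lemmas depend only on $A$ and $g_0$.

**Lemma 5.3** *Consider finitely many distinct lines through $0$. Along each of them, written $\{y=0\}$ in linear coordinates $(t,y)$, prescribe a jet $J=\sum_{|m|<r}f_m(t)y^m$ with negligible coefficients. If these data are invariant under conjugation, some real negligible germ has all these jets.*

*Proof.* Fix one line, and let $s$ be the number of the others. Let $\pi$ be a product of $s$ linear forms, each equal to $t$ on this line, such that $\pi$ vanishes on the other lines. The polynomial
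$$q=t^{sr^2}-(t^{sr}-\pi^r)^r$$
is divisible by $\pi^r$ and congruent to $t^{sr^2}$ modulo $(y)^r$. Add the germs $q\,J/t^{sr^2}$ over all lines and take the real part. ∎

**Lemma 5.4** *Let $Q_1,\dots,Q_r$ be real homogeneous polynomial maps $V\to\mathbb R^s$, and let $f$ be a real negligible germ. Suppose that near each small $x\ne0$, $f$ is a combination of the $Q_a$ with smooth, respectively holomorphic, coefficients. Then $f=\sum f_aQ_a$ with real negligible $f_a$.*

*Proof.* In the smooth case we use Malgrange's theorem [12, Ch. VI]: a system of linear equations with real-analytic coefficients and smooth right side has a smooth solution if it has a formal solution at every point. This gives smooth $f_a$. Their Taylor series at $0$ form a relation among the $Q_a$, and so does each homogeneous component of that relation. Borel's construction gives a smooth relation with the same Taylor series, which we subtract.

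In the analytic case let $\mathcal P$ be the graded module generated by the $Q_a$, let $\mathcal O$ be the ring of holomorphic germs, and let $\mathfrak m=(x_1,\dots,x_n)$. Rückert's Nullstellensatz [9] says that a coherent sheaf supported at $0$ is killed by a power of $\mathfrak m$. Hence $\mathfrak m^jf\subset\mathcal O\mathcal P$ for some $j$, and each homogeneous component of $f$ lies in $\mathcal P'=\bigcup_j(\mathcal P:\mathfrak m^j)$.

The module $\mathcal P'/\mathcal P$ is finitely generated and killed by a power of $\mathfrak m$. It therefore vanishes above some degree independent of $f$. For large $K$, then, $f$ belongs formally to $\mathfrak m^{K-C}\mathcal P$. By Krull's intersection theorem it belongs to $\mathfrak m^{K-C}\mathcal O\mathcal P$. Finally take real parts. ∎

In the next two steps we change the coordinates, keeping the same formulas $g(x)$ and $X_g(x)$.

#### 5.4.2 Correction along the axes

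We arrange that $X-X_g\in\mathcal J$. Let $e$ span an axis, with eigenvalue $\lambda$. Two applications of Lemma 2.2 give a curve $c(t)$ and a matrix $\Phi(t)$ such that $c-te$ and $\Phi-\mathrm{Id}$ are negligible and
$$\lambda\dot c=X(c),\qquad \lambda\dot\Phi=DX(c)\,\Phi-\Phi\,DX_g(te). \tag{11}$$
Since $DX_g(te)e=\lambda e$, both $\Phi e$ and $c'$ solve $\lambda\dot\zeta=(DX(c)-\lambda)\zeta$. Their difference is negligible, so $\Phi e=c'$ by uniqueness. Thus $(c,\Phi)$ is a first-order jet along the axis. By uniqueness again, conjugate axes carry conjugate jets.

Lemma 5.3 gives a map $\varphi$, with $\varphi-\mathrm{id}$ negligible, such that $\varphi(te)=c(t)$ and $D\varphi(te)=\Phi(t)$ on each axis. Equations (11) say that $X\circ\varphi-D\varphi\cdot X_g$ and its differential vanish on the axes. We replace $X$ by $\varphi^*X$.

The field $X$ is now tangent to the axes, so $X\mathcal J\subset\mathcal J$.

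#### 5.4.3 Correction of the distance function

Keeping $X-X_g\in\mathcal J$, we next arrange that
$$g_0(x,X)=g_0(x,Ax). \tag{12}$$
Take real linear coordinates $z_i$ with $g_0(x,x)=\sum z_i^2$ and $2g_0(x,Ax)=\sum\theta_iz_i^2$. By (G2) the $\theta_i$ are distinct, and no coordinate line $\Sigma_i$ of $z$ is an eigenline of $A$. By (3),
$$\delta:=\sum_i(X-\theta_i)z_i^2=2g_0(x,X-X_g)\in\mathcal J .$$
It suffices to find $a_i\in\mathcal J$ such that
$$\delta+\sum_i(X-\theta_i)(z_i^2a_i)=0. \tag{13}$$
Indeed, the coordinates $\tilde z_i=z_i\sqrt{1+a_i}$ then satisfy $\sum(X-\theta_i)\tilde z_i^2=0$, which is (12). This change of coordinates has the form $\mathrm{id}+\xi$ with $\xi$ and $X\xi$ in $\mathcal J$, so it preserves the property $X-X_g\in\mathcal J$.

We first solve (13) to order $n$ along each $\Sigma_i$. Write $t=z_i$ and $y=(z_j)_{j\ne i}$. The $y$-component of $X$ on $\Sigma_i$ is $t\,\nu(t)$ with $\nu(0)\neq0$. If $h(t,y)$ is a homogeneous polynomial of degree $d+1$ in $y$, then
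$$(X-\theta_i)h\equiv t\,D_yh\cdot\nu(t)\pmod{(y)^{d+1}} .$$
Differentiation in the direction $\nu(t)$ maps forms of degree $d+1$ onto forms of degree $d$, and has a right inverse that is regular in $t$. We treat $d=0,\dots,n-1$ in turn, dividing by $t$ each time. This yields a polynomial $h_i$ in $y$, with negligible coefficients, such that $\delta+(X-\theta_i)h_i\in(y)^n$.

By Lemma 5.3 choose $a_i\in\mathcal J$ congruent to $h_i/t^2$ modulo $(y)^{n+1}$, and vanishing to order $n+1$ on the other $\Sigma_j$. The left side $\delta'$ of (13) then lies in $\mathcal J$ and vanishes to order $n$ on every $\Sigma_i$.

Near each nonzero point, $\delta'$ lies in the ideal generated by the products $z_i^2z_j^2\,qq'$, with $i\ne j$ and $q,q'\in I_2$. To see this, note that on $\Sigma_i$ the $qq'$ generate the unit ideal, and every monomial of degree $n$ in the $n-1$ variables $y$ contains a square. Away from all the $\Sigma_i$, some $z_i^2z_j^2$ is a unit, and $\delta'$ vanishes to second order on the axes. Lemma 5.4 therefore gives
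$$\delta'=\sum_{i<j}z_i^2z_j^2f_{ij},\qquad f_{ij}\in\mathcal J .$$
For each $i<j$, add $z_j^2f_{ij}/(\theta_i-\theta_j)$ to $a_i$ and subtract $z_i^2f_{ij}/(\theta_i-\theta_j)$ from $a_j$. The new terms containing $X$ cancel, and the left side of (13) changes by $-z_i^2z_j^2f_{ij}$. This proves (13).

#### 5.4.4 Correction of the metric

Put $Z=X-X_g$, and consider the one-form
$$\varepsilon=2g\,\mathcal E_g(X)=\dot gZ+2g(\dot Z-Z)\in\mathcal J .$$
By (3) and (12), $g_0(x,Z)=0$. Differentiating radially gives $g_0(x,\dot Z)=0$. Hence $\varepsilon$ annihilates the vector $x$.

Let $\Omega$ be the space of one-forms $\alpha=\omega(x,\cdot)$ with $\omega\in\Lambda^2V^*$. At each $x\ne0$ they span the annihilator of $x$, and $\alpha\mapsto\alpha(Ax)$ maps $\Omega$ onto the real part of $I_2$. Consider the real tensors $q\,\alpha\otimes\alpha$ with $q\in I_2$ and $\alpha\in\Omega$. Choose among them a basis $H_1,\dots,H_r$ of their span. Each $H_a$ belongs to $\mathcal H_4$.

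The forms $H_aAx$ span the same space as the forms $qq'\alpha$, with $q,q'\in I_2$ and $\alpha\in\Omega$. One inclusion is clear. For the other, write $q=\beta(Ax)$ with $\beta\in\Omega$, observe that
$$\big[\,q\,(\alpha\otimes\beta+\beta\otimes\alpha)-\alpha(Ax)\,\beta\otimes\beta\,\big]Ax=q^2\alpha,$$
and polarize in $q$. Near a nonzero point, the coefficients of $\varepsilon$ in a frame taken from $\Omega$ vanish to second order on the axes. So Lemma 5.4 gives
$$\varepsilon=\sum_a\varepsilon_aH_aAx,\qquad \varepsilon_a\ \text{negligible}.$$

The field $X-Ax$ vanishes on the axes, and its Taylor series contains no pure power $x_i^k$. Hence $X-Ax=\sum_jq_jY_j$ with $q_j\in I_2$ and $Y_j$ regular. In the analytic case this follows by grouping monomials. In the smooth case, do the same for the Taylor series, use Borel's construction, and apply Lemma 5.4 to the remainder. It follows that $\dot X-X=\sum_jq_j(\dot Y_j+Y_j)$.

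For any regular $Y$ we have $(q\,\alpha\otimes\alpha)(q_jY)=\alpha(Y)\,qq_j\alpha$, and $\alpha(Y)$ vanishes at $0$. Consequently there are regular matrices $B$ and $E$, vanishing at $0$, with
$$H_aX=\sum_b(\mathrm{Id}+B)_{ba}H_bAx,\qquad H_a(\dot X-X)=\sum_bE_{ba}H_bAx .$$

For any regular functions $w_a$, the tensor $\tilde g=g+\sum w_aH_a$ is a normal metric near $0$, and
$$2\tilde g\,\mathcal E_{\tilde g}(X)=\varepsilon+\sum_a(\dot w_a+4w_a)H_aX+2\sum_aw_aH_a(\dot X-X).$$
This vanishes as soon as
$$(\mathrm{Id}+B)(\dot w+4w)+2Ew+(\varepsilon_a)_a=0 .$$
Lemma 2.2, with $k=5$, provides a regular solution $w$. By Lemma 2.1, $N_{\tilde g}\equiv0$, which proves (ii). The last assertion of Theorem 3.2 follows from (i), (ii) and Theorem 3.1(ii). ∎

## 6 Special cases

### 6.1 Conditions on the spectrum alone

**Corollary 6.1** *Assume (4). Every regular field with linear part $A$ admits a regular local metric giving termination in one step if and only if the following three conditions hold:*

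*(a) $\lambda_i+\lambda_j\ne\lambda_l$ for all $i,j,l$;*

*(b) no ratio $\lambda_j/\lambda_i$ is an integer $\ge2$;*

*(c) $n\ne2$ or $\operatorname{tr}A\ne0$.*

*Proof.* Conditions (a) and (c) give $\kappa_0=\infty$. Condition (b) allows (5) to be solved term by term. Conversely, if (a), (b) or (c) fails, add to $Ax$ the term $x_ix_je_l$, $x_i^ke_j$ with $k=\lambda_j/\lambda_i$, or $x_1x_2\,x$ respectively. Add also its conjugate if it is not real. Then $\kappa=2$, $k$ or $3$ respectively. ∎

In particular every integer $\ge2$ occurs as a best possible order. Conditions (a)–(c) define an open dense set of matrices. They are compatible with infinitely many resonances and with arbitrarily bad small divisors. For instance, every analytic planar saddle with nonzero trace admits an analytic metric giving termination in one step, whatever the arithmetic nature of $\lambda_1/\lambda_2$.

### 6.2 Planar fields with zero trace

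Let $n=2$ and $\operatorname{tr}A=0$. Then $\kappa_1=\kappa_2=\infty$. In coordinates where $X=Ax+O_3$, the coefficient of $x_1x_2$ in $\operatorname{div}X$ is $2\sigma$.

The pendulum $X(y,v)=(v,-\sin y)$ is divergence free. So near each of its equilibria some analytic metric gives termination in one step. At the centre this metric cannot be flat, because the period is not constant and $X$ is therefore not linearizable.

The weak focus $X(y,v)=(v,-y-y^2v)$ has divergence $-y^2$, so $\sigma\ne0$. No metric gives an order higher than three, although the Euclidean metric already gives termination in two steps, by Lemma 4.1.

### 6.3 Basins of attraction

**Theorem 6.1** *Let $X$ be a smooth vector field on $M$ with complete flow. Let $p^*$ be a singularity whose eigenvalues have negative real parts, and let $\mathcal B$ be its basin of attraction.*

*(i) $\mathcal B$ carries a complete flat smooth metric for which $X'$ is everywhere invertible and $N_g^3(p)=p^*$ for all $p\in\mathcal B$. If $A$ is cyclic, the same holds with $N_g^2$.*

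*(ii) If (4) holds and $\kappa=\infty$, then $\mathcal B$ carries a complete smooth metric for which $X'$ is everywhere invertible and $N_g(p)=p^*$ for all $p\in\mathcal B$.*

*Proof.* Let $\chi$ be a compactly supported cutoff function on $V$, equal to $1$ near $0$, and let $\eta>0$ be small. We build a model $(\hat X,\hat g)$ on all of $V$.

For (i), write $X=A(x+f)$ in the chart of §4. Take $\hat g$ Euclidean and
$$\hat X=A\big(x+\chi(x)f(\eta x)/\eta\big).$$
For (ii), write $X=X_g$ with $g$ normal. Take
$$\hat g=g_0+\chi(x)\big(g(\eta x)-g_0\big),\qquad \hat X=X_{\hat g}.$$
This metric is complete and satisfies (1) on all of $V$. Outside a fixed ball its parallel transport $P$ is homogeneous of degree zero.

In both cases $\hat X(x)=X(\eta x)/\eta$ near $0$. Also $D\hat X$ and $\hat X'$ tend to $A$ uniformly on $V$ as $\eta\to0$. For small $\eta$, therefore, $\hat X'$ is everywhere invertible and $\hat X$ is complete. A quadratic Lyapunov function for $A$ shows that $0$ attracts all of $V$.

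Newton's method for the model terminates as claimed from every point. In case (i) this follows from the proof of Lemma 4.1. In case (ii) it follows from $\hat X'(x)x=\hat X(x)$ and $\exp_x[-x]=0$.

Let $h_0$ be the local conjugacy from $X$ to $\hat X$, and let $\phi_t$ and $\hat\phi_t$ be their flows. For $p\in\mathcal B$, the point $h(p)=\hat\phi_{-t}(h_0(\phi_t(p)))$ is independent of $t$ once $t$ is large. The analogous formula defines an inverse, so $h:\mathcal B\to V$ is a diffeomorphism carrying $X$ to $\hat X$. The metric $h^*\hat g$ has the required properties. ∎
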